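# Learning Product Rankings from Arbitrary Customers and Fake Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking algorithms that resist fake users have mostly been designed for real customers who all follow one parametric choice model. We remove this assumption. A platform ranks $k$ of $n$ products for $T$ users. Each real customer has her own monotone submodular engagement function, chosen by an adaptive adversary, and leaves with unknown position-dependent probabilities. An unknown number $F$ of users are fake. We give an efficient algorithm that collects a $1-1/e$ fraction of the clicks of the best ranking, less $F+\widetilde O(\sqrt{nT})$. Thus a fake user costs at most one click, and the factor $k$ in the classical ranked-bandits guarantee is unnecessary. We prove a matching lower bound for large catalogs.

We also determine the minimax $(1-1/e)$-regret when the platform cannot see where clicks occur. For $F=0$, this is bandit submodular maximization under a cardinality constraint. Against adaptive adversaries and for $n\ge k^2$, the regret is $\widetilde\Theta(\min\{T,(nk)^{1/3}T^{2/3},nk^3\})$, and each fake user adds $\widetilde\Theta(k)$.

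*Keywords:* product ranking, sequential search, fake users, submodular bandits, minimax regret.

## 1. Introduction

A platform that learns its ranking from clicks meets two kinds of users that its choice model does not describe. Some are fake, hired by sellers to move products up or down. Others are real, but their tastes are correlated across products, differ from person to person, and change over time.

Golrezaei, Manshadi, Schneider, and Sekar (2020) showed how to withstand the first kind when all real customers follow one cascade model, in which products attract independently. They asked for manipulation-resistant algorithms under other choice models. We take up a strong form of their question: *what does it cost to learn a ranking when real customers have arbitrary substitution patterns and an unknown number of users are fake?*

In this generality the best ranking cannot be approximated efficiently beyond the factor $1-1/e$, even with unlimited data (Nemhauser and Wolsey 1978, Feige 1998). We therefore measure regret against $1-1/e$ times the optimum, as is standard.

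**Summary of Contributions.** Under *click feedback*, the platform sees which position was clicked. Under *value feedback*, it sees only a total engagement signal.

1. For click feedback, we design the *Interval-Weighted Ranking* (IWR) algorithm. Its regret is $F+\widetilde O(\sqrt{nT})$ for every $k\le n$. It knows neither $F$ nor the exit probabilities.
2. For value feedback, we show that a simple algorithm has regret $2kF+\widetilde O((nk)^{1/3}T^{2/3})$.
3. We prove lower bounds that determine the minimax regret in both settings, jointly in $n$, $k$, $T$, and $F$.

The table gives the rates when customers may examine all $k$ positions. Logarithms and the trivial cap $T$ are omitted.

| Feedback | Streeter and Golovin (2008), $F=0$ | Minimax regret (this paper) |
|---|---|---|
| Click, $n\ge k^4$ | $k\sqrt{nT}$ | $\min\{\sqrt{nT},\,nk\}+F$ |
| Value, $n\ge k^2$ | $k\,n^{1/3}T^{2/3}$ | $\min\{(nk)^{1/3}T^{2/3},\,nk^3\}+kF$ |

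The conditions on $n$ are needed only for the lower bounds. The terms $nk$ and $nk^3$ appear because the greedy ratio for $k$ positions slightly exceeds $1-1/e$. The lower bounds show that the regret cannot level off any earlier.

**Sharing Clicks across Positions.** The classical method runs a separate bandit at each position and pays for $k$ bandits. IWR keeps a score for each product and each *interval of positions*. We show that any pattern of exit probabilities can be handled by a combination of these scores with logarithmic total weight. The same combination assigns weight at most one to any click, which limits the damage done by a fake user.

**Lower Bounds for Approximate Regret.** A learner that finds the optimal products earns negative regret at a linear rate. A hard instance must therefore hide these products for the whole horizon, while also giving them an advantage. Our adversary withdraws a product's advantage just before the learner has tested it enough to notice.

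Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the lower bounds. Sections 5 and 6 present the algorithms, and Section 7 concludes. Proofs not given in the text are in the appendices.

## 2. Related Work

*Learning with Corrupted Data.* Lykouris et al. (2018) introduced bandits with an unknown corruption budget. Gupta et al. (2019) and Zimmert and Seldin (2021) made the dependence on the budget additive. For the cascade model, Golrezaei et al. (2020) obtain gap-dependent bounds in which $F$ multiplies $\log T$ and a polynomial in $n$. Ghaffari et al. (2025) report an additive term $O(nF)$. These two results compete with the exact optimum in a narrow model. Ours compete with an approximate optimum in a broad one, so neither kind implies the other.

*Product Ranking.* Radlinski et al. (2008) and Streeter and Golovin (2008) proved $(1-1/e)$-regret $O(k\sqrt{nT\log n})$ for adversarial customers. For customers who accept a set of products, Pasteris et al. (2024) obtain $\widetilde O(\sqrt{nkT})$ from value feedback alone. The rate $\widetilde\Theta(\sqrt{nT})$ is known for exact regret in the stationary cascade model (Vial et al. 2022). When patience is correlated with taste, Niazadeh et al. (2021) and Wan et al. (2023) give value-feedback bounds of order $T^{2/3}$, at ratios $1/2$ and $1-1/e$ respectively.

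*Bandit Submodular Maximization.* Bounds of order $T^{2/3}$ go back to Streeter and Golovin (2008). Fourati et al. (2024) obtain $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ for stochastic rewards. Recent algorithms include those of Nikolaou and Terzi (2026) and, for matroids, Wan and Zhang (2026).

The closest lower bound is due to Tajdini et al. (2024). It has order $(nk)^{1/3}T^{2/3}$ over a range of horizons, but it concerns a greedy benchmark and does not transfer to $(1-1/e)$-regret. Pasteris et al. (2024) ask whether their guarantee extends to all monotone submodular functions. Theorem 1 shows that the rate $\widetilde O(\sqrt{nkT})$ does not extend against adaptive adversaries.

*Techniques We Build On.* Ross et al. (2013) showed that, with full information and a fixed list length, one learner with geometrically weighted positions can replace $k$ learners. Lemma 3 is their weighting of the greedy recursion. IWR combines it with Exp3 (Auer et al. 2002) and specialists (Freund et al. 1997). Interval specialists are commonly used over time (Hazan and Seshadhri 2009); here they range over positions.

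The algorithm of Section 6 is assembled from known parts. Count-based estimators like its own appear in Pasteris et al. (2024) and in the preprint arXiv:2612.26992. Our hard instances use a hidden optimum, as in Nemhauser and Wolsey (1978), and informative but costly small sets, as in Tajdini et al. (2024). The masking in Theorem 2 resembles the lower bounds of Horel and Singer (2016) for approximately submodular functions.

## 3. Model

There are $n\ge2$ products and $k\le n$ positions. A ranking $\pi$ is a list of at most $k$ distinct products. We write $\pi(j)$ for its $j$th product and $\pi[j]$ for the set of products in its first $j$ positions.

**Customers' Search Model.** A real customer in round $t$ has a monotone submodular function $f_t:2^{[n]}\to[0,1]$ with $f_t(\emptyset)=0$. The value $f_t(S)$ is the probability that she clicks if she is willing to examine all of $S$. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$.

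She scans from the top. If she does not click at position $j$, she exits with probability $q_j$, where $q_k=1$. Put $Q_j=\prod_{l<j}(1-q_l)$ and $P_m=Q_mq_m$. She clicks at position $j$ with probability $Q_j\,f_t(\pi(j)\mid\pi[j-1])$, so her total click probability is
$$R_t(\pi)=\sum_{m=1}^kP_m\,f_t(\pi[m]).$$

An *acceptable-set customer* clicks on the first product she sees from a set $D_t$; that is, $f_t(S)=\mathbb 1\{S\cap D_t\ne\emptyset\}$. The model of Golrezaei et al. (2020) is the case $k=n$ and $f_t(S)=1-\prod_{i\in S}(1-\mu_i)$. We say there are *no early exits* if $q_1=\dots=q_{k-1}=0$.

**Online Ranking Problem.** Before each round, an adversary sees the entire past. It decides whether the next user is real and, if so, chooses $f_t$. At most $F$ users are fake. The platform then draws $\pi_t$. A fake user sees $\pi_t$ and responds arbitrarily. The platform knows only $n$, $k$, and $T$. Define
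$$\mathrm{OPT}=\max_{\pi^\star}\mathbb E\sum_{t\text{ real}}R_t(\pi^\star),\qquad \mathrm{ALG}=\mathbb E\sum_{t\text{ real}}R_t(\pi_t),\qquad \mathrm{Reg}_T=(1-1/e)\,\mathrm{OPT}-\mathrm{ALG}.$$
By monotonicity, we may take $\pi^\star$ to have $k$ products. Let $\alpha_m=1-(1-1/m)^m$. This sequence decreases, and $\alpha_k\ge1-1/e+1/(8k)$.

**Information Settings.** Under *click feedback*, the platform sees the clicked position, if any. A fake user clicks at most once. Under *value feedback*, there are no early exits and the platform sees a number $Y_t\in[0,1]$. For a real customer, its conditional mean is $f_t(\pi_t[k])$. For a fake user, it is arbitrary.

## 4. Limits of Learning from Arbitrary Customers

In this section there are no early exits, $n\ge16$, and $c>0$ is an absolute constant. The value-feedback bounds hold even when real customers reveal $Y_t=f_t(\pi_t[k])$ exactly.

**Theorem 1 (Lower Bounds without Fake Users).** *For every algorithm there is an adversary with $F=0$ such that the following hold.*

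*(a) Under click feedback with $n\ge k^4$, even for acceptable-set customers,*
$$\mathrm{Reg}_T\ge c\min\{T,\sqrt{nT},nk\}/\ln^8n.$$

*(b) Under value feedback with $n\ge k^2$,*
$$\mathrm{Reg}_T\ge c\min\{T,(nk)^{1/3}T^{2/3},nk^3\}/\ln^8n.$$

**Theorem 2 (Cost of Fake Users).** *Let $n\ge k^2$. Under either feedback, every algorithm has $\mathrm{Reg}_T\ge\min\{T,F\}/11$ against some adversary. Under value feedback, some adversary forces $\mathrm{Reg}_T\ge c\min\{T,kF\}/\ln(2T)$.*

**(Proof Sketch).** The full proofs are in Appendix A. We hide a random set $O$ of $k$ products. Any ranking that contains only logarithmically many of them falls short of $(1-1/e)f_t(O)$ by $\Omega(\varepsilon)$. Submodularity permits such a shortfall only if products in $O$ look slightly better than the others, by about $\varepsilon/k$ each.

The adversary tracks how heavily each product has been tested and removes its advantage at a threshold. As long as few products have reached the threshold, most of $O$ keeps its advantage and no product can be identified. Under click feedback this lasts for about $n/\varepsilon^2$ rounds. Under value feedback the advantage is visible only when slots are left empty, and enough testing costs about $nk/\varepsilon^2$.

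For the last claim of Theorem 2, a fraction of about $(\log T)/k$ of fake users makes value feedback independent of $O$.

## 5. Click Feedback: Interval-Weighted Ranking (IWR) Algorithm

IWR keeps a score $X(I,i)$ for each interval $I\subseteq[k]$ and product $i$. The score estimates how many more clicks the positions in $I$ would have received had each of them, separately, shown $i$ when it was available.

**Algorithm 1: Interval-Weighted Ranking.** *Input:* $\gamma\in(0,1/6]$. Set $\eta=\gamma/n$ and all scores to zero. In each round $t$:

1. **Ranking Decision.** For $j=1,\dots,k$, let $A_j=[n]\setminus\pi_t[j-1]$ and $W_j(i)=\sum_{I\ni j}e^{\eta X(I,i)}$. Draw $\pi_t(j)\in A_j$ from
$$p_j(i)=(1-\gamma)\frac{W_j(i)}{\sum_{i'\in A_j}W_j(i')}+\frac{\gamma}{|A_j|}.$$
2. **Compute Increments.** If position $j$ is clicked, set
$$x_t(j,i)=(1-\gamma)\frac{\mathbb 1\{i=\pi_t(j)\}}{p_j(i)}-1\qquad\text{for }i\in A_j.$$
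All other entries of $x_t$ are zero.
3. **Update Scores.** Add $\sum_{j\in I}x_t(j,i)$ to each $X(I,i)$.

With prefix sums, a round takes $O(nk^2)$ arithmetic operations. Put
$$L=\ln(nk^2),\qquad\lambda=1+\ln\min\{T,1/Q_k\}.$$
Thus $\lambda\le1+\ln T$ always, and $\lambda=1$ without early exits.

**Theorem 3 (Click Feedback: Regret of IWR).** *For every $\gamma\in(0,1/6]$, all exit probabilities, and every adversary,*
$$\mathrm{ALG}\ \ge\ (\alpha_k-5\gamma\lambda)\,\mathrm{OPT}-F-\frac{2\lambda nL}{\gamma}-1.$$
*In particular, $\gamma=\min\{1/6,\sqrt{nL/T}\}$ gives $\mathrm{Reg}_T\le F+7\lambda\sqrt{nLT}+1$.*

*Proof of Theorem 3.* We use three lemmas, proved in Appendix B. The first holds on every sample path, whoever produces the clicks. Call $c:[k]\to[0,\infty)$ *unimodal* if its superlevel sets are intervals.

**Lemma 1 (No Score Is Large).** *Let $C$ be the total number of clicks, real or fake, and let $B=2nL/\gamma+4\gamma C$. For every product $i$ and every unimodal $c$,*
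$$\sum_t\sum_jc(j)\,x_t(j,i)\le B\max_jc(j).$$

The second lemma identifies the expected increments. Write $g_{t,j}=f_t(\pi_t(j)\mid\pi_t[j-1])$.

**Lemma 2 (Increments from Real Customers).** *In a real round, conditionally on the past and on $f_t$,*
$$\begin{aligned}\mathbb E\,x_t(j,i)&=Q_j\,\mathbb E\big[\mathbb 1\{i\in A_j\}\big((1-\gamma)f_t(i\mid\pi_t[j-1])-g_{t,j}\big)\big]\\&\ge Q_j\,\mathbb E\big[(1-\gamma)f_t(i\mid\pi_t[j-1])-g_{t,j}\big].\end{aligned}$$

**Lemma 3 (Weighted Greedy Inequality).** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. Let $|O|=m$, $\emptyset=S_0\subseteq\dots\subseteq S_m$, and $\rho\in[0,1]$. With the convention $0^0=1$,*
$$\sum_{j=1}^m\Big(1-\frac1m\Big)^{m-j}\Big[\frac\rho m\sum_{i\in O}f(i\mid S_{j-1})-f(S_j)+f(S_{j-1})\Big]\ge\rho\,\alpha_mf(O)-f(S_m).$$

We now combine the scores using the true exit probabilities. This combination is used only in the analysis. Let $m^\star$ be the largest $m$ with $Q_m\ge1/T$. For $m\le m^\star$, define
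$$c_m(j)=\Big(1-\frac1m\Big)^{m-j}\frac{P_m}{Q_j}\quad\text{for }j\le m,\qquad c_m(j)=0\quad\text{for }j>m.$$
Let
$$\Xi=\sum_{m\le m^\star}\frac1m\sum_{i\in\pi^\star[m]}\sum_t\sum_jc_m(j)\,x_t(j,i).$$

**Upper Bound on $\Xi$.** The function $c_m$ is nondecreasing on $[m]$, so it is unimodal with maximum $P_m/Q_m=q_m$. Since $q\le-\ln(1-q)$,
$$\sum_{m\le m^\star}q_m\le1+\ln(1/Q_{m^\star})\le\lambda.$$
Lemma 1 therefore gives $\Xi\le\lambda B$.

**Fake Rounds.** A fake click at position $j$ has $x_t(j,i)\ge-1$ for every $i$. Its contribution to $\Xi$ is at least $-\sum_{m\ge j}P_m/Q_j=-1$ if $j\le m^\star$, and is zero otherwise.

**Real Rounds.** The factor $Q_j$ in Lemma 2 cancels the denominator of $c_m(j)$. By Lemma 3 with $\rho=1-\gamma$, a real round contributes in expectation at least
$$\sum_{m\le m^\star}P_m\,\mathbb E\big[(1-\gamma)\alpha_mf_t(\pi^\star[m])-f_t(\pi_t[m])\big]\ \ge\ \mathbb E\big[(1-\gamma)\alpha_kR_t(\pi^\star)-R_t(\pi_t)\big]-\frac1T.$$
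Here we used $\sum_{m>m^\star}P_m<1/T$.

Sum over rounds and use $\mathbb EC\le\mathrm{ALG}+F$ to get
$$(1-\gamma)\alpha_k\mathrm{OPT}-(\mathrm{ALG}+F)-1\ \le\ \frac{2\lambda nL}\gamma+4\gamma\lambda(\mathrm{ALG}+F).$$
Since $(1-\gamma)/(1+4\gamma\lambda)\ge1-5\gamma\lambda$, the first claim follows. The second follows from $\mathrm{OPT}\le T$; if $\sqrt{nL/T}>1/6$, it follows from $\mathrm{Reg}_T\le T$. ∎

The same algorithm has a guarantee when patience is correlated with taste. Suppose the adversary also chooses a patience $m_t\in[k]$ for each real customer. Then $Q_j$ is replaced by $\mathbb 1\{j\le m_t\}$, and $R_t(\pi)=f_t(\pi[m_t])$.

**Theorem 4 (Arbitrary Patience).** *In this model, IWR with $\gamma=\sqrt{nL/T}\le1/6$ satisfies, for all $\beta\in(0,1)$ simultaneously,*
$$\mathrm{ALG}\ge\frac{1-\beta}2\,\mathrm{OPT}-\frac F2-\frac{4(1+\ln k)}\beta\sqrt{nLT}.$$

The proof is in Appendix B.

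**Remark (The Cascade Model).** When the cascade model is correct, IWR converges to the exact optimum. Suppose $1>\mu_1>\dots>\mu_n$ and $Q_k>0$. Let $e_j$ be the expected number of real rounds in which the first $j$ positions differ from $(1,\dots,j)$. For $j<n$, Lemma 1 and the equality in Lemma 2, applied to position $j$ and product $j$, give
$$Q_j(\mu_j-\mu_{j+1})\prod_{l<j}(1-\mu_l)\cdot(e_j-e_{j-1})\le\mathbb EB+\gamma T+F+e_{j-1}.$$
With the tuning of Theorem 3, induction gives $e_k=O(\sqrt T+F)$, where the constant depends on the instance.

## 6. Value Feedback: Random-Prefix Ranking (RPR) Algorithm

Without click positions, the platform learns about a prefix by displaying that prefix alone. Drawing all positions from one distribution lets each such trial inform every product it contains.

**Algorithm 2: Random-Prefix Ranking.** *Input:* $\gamma\in(0,1/7]$. Set $\eta=\gamma^2/(nk(1+\ln k))$ and $\omega_j=(1-1/k)^{k-j}$. In each round $t$:

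1. **Compute Weights.** Let $\bar p_t(i)\propto\exp(\eta\sum_{s<t}\hat x_s(i))$ and $p_t(i)=(1-\gamma)\bar p_t(i)+\gamma/n$.
2. **Exploit.** With probability $1-\gamma$, draw $k$ products independently from $p_t$, display the distinct ones, and set $\hat x_t=0$.
3. **Explore.** Otherwise, choose $J\in[k]$ uniformly, draw $J$ products independently from $p_t$, and display the distinct ones. If $i$ was drawn $N(i)$ times, set
$$\hat x_t(i)=\frac{k\,\omega_J\,Y_t\,N(i)}{\gamma\,J\,p_t(i)}.$$

**Theorem 5 (Value Feedback: Regret of RPR).** *For every $\gamma\in(0,1/7]$ and every adversary,*
$$\mathrm{ALG}\ge(\alpha_k-9\gamma)\,\mathrm{OPT}-2kF-\frac{nk(1+\ln k)\ln n}{\gamma^2}.$$

*Proof of Theorem 5.* Let $u$ be uniform on $O=\pi^\star[k]$. Since $0\le\eta\hat x_t(i)\le1$, the exponential-weights inequality (Auer et al. 2002) gives
$$\sum_t\langle u-\bar p_t,\hat x_t\rangle\le\frac{\ln n}\eta+\eta\sum_t\langle\bar p_t,\hat x_t^2\rangle.\tag{1}$$
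Let $\varphi_t$ be the expected value of $f_t$ on $k$ independent draws from $p_t$. The next lemma is proved in Appendix C.

**Lemma 4 (Moments of the Estimator).** *Conditionally on the past and on the adversary's choice, a real round satisfies*
$$\mathbb E\langle u-\bar p_t,\hat x_t\rangle\ge\alpha_kf_t(O)-(1+2\gamma)\varphi_t,\qquad\eta\,\mathbb E\langle\bar p_t,\hat x_t^2\rangle\le4\gamma\varphi_t+\frac{2\gamma}n\sum_if_t(\{i\}).$$
*In a fake round, the first expectation is at least $-k$ and the second quantity is at most $4\gamma$.*

Put $V=\mathbb E\sum_{t\text{ real}}\varphi_t$. Each product satisfies $\mathbb E\sum_{t\text{ real}}f_t(\{i\})\le\mathrm{OPT}$. Hence (1) yields
$$(1+6\gamma)V\ge(\alpha_k-2\gamma)\mathrm{OPT}-2kF-(\ln n)/\eta.$$
The theorem follows from $\mathrm{ALG}\ge(1-\gamma)V$ and $(1-\gamma)/(1+6\gamma)\ge1-7\gamma$. ∎

**Corollary 1 (Minimax Regret).** *Suppose there are no early exits and $n\ge16$. Up to factors polylogarithmic in $n$ and $T$, the minimax regret is*

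- $\min\big\{T,\ \min\{\sqrt{nT},nk\}+F\big\}$ *under click feedback, if $n\ge k^4$;*
- $\min\big\{T,\ \min\{(nk)^{1/3}T^{2/3},nk^3\}+kF\big\}$ *under value feedback, if $n\ge k^2$.*

*Both rates are attained in polynomial time without knowledge of $F$.*

*Proof.* In Theorem 3 take $\gamma=\max\{\sqrt{nL/T},1/(40k)\}$. In Theorem 5 take $\gamma=\max\{(nk/T)^{1/3},1/(72k)\}$. Use $\alpha_k\ge1-1/e+1/(8k)$, or $\mathrm{Reg}_T\le T$ if $\gamma$ exceeds its allowed range. The lower bounds follow from Theorems 1 and 2, since a maximum is at least half of a sum. ∎

## 7. Concluding Remarks

Seeing where customers click changes both the cost of learning and the cost of fraud. With that information, a platform ranks $k$ products at the rate of an $n$-armed bandit and loses at most one click per fake user. Without it, the exponent of $T$ rises to $2/3$ and a fake user can cost about $k$ clicks.

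Two questions remain open. First, Theorem 1 uses an adversary that reacts to the platform's testing. Our upper bounds also cover oblivious and i.i.d. customers, but the minimax rates there may be smaller. Second, when patience is correlated with taste, we do not know whether the ratio $1-1/e$ is attainable with regret $\widetilde O(\sqrt{nT})+O(F)$.

## Appendix A. Proofs of Statements in Section 4

We bound the regret of a deterministic algorithm on average over a hidden benchmark set. Our adversaries depend only on that set, the history, and fresh randomness. Averaging over the algorithm's coins and then fixing the set therefore handles randomized algorithms.

The adversary can end the game at any time by using $f_t\equiv0$. In Theorem 1 we may thus assume $T\le nk^4\le n^3$. Write $S_t=\pi_t[k]$ and $r=\lceil20\ln n\rceil$.

**Small $k$.** Suppose $k<200r^2$. For $T'=\min\{T,\lfloor n/(4k)\rfloor\}$ rounds, let every customer accept only one fixed, uniformly random product. The algorithm never displays it with probability at least $3/4$. The regret is therefore at least $T'/3$, which proves both parts of Theorem 1 in this case.

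From now on, assume $k\ge200r^2$ and fix
$$\frac{100r}k\le\varepsilon\le\frac1{2r},\qquad d=2r,\qquad\delta=\frac dk\le\frac\varepsilon{50}.\tag{2}$$

### A.1. Hiding the Optimal Set

Take $k$ disjoint cells of $b=\lfloor n/k\rfloor\ge k$ products each. Let $O$ contain one independent uniform product from each cell.

A *reference process* is specified by weights $w(S)\in[0,1]$, a number $0<\kappa\le1/(2r^3)$, and feedback laws $\nu_{\pi,H}$ indexed by rankings $\pi$ and sets $H\subseteq[n]$. We require that, whenever $|H\triangle H'|\le2r$ and $S=\pi[k]$,
$$\int\Big(\frac{d\nu_{\pi,H}}{d\nu_{\pi,H'}}\Big)^rd\nu_{\pi,H'}\le\exp\big(\kappa r^3\,w(S)\,|S\cap(H\triangle H')|\big).\tag{3}$$

Set $\Lambda=1/(2\kappa r^3)\ge1$ and $D=n\Lambda/(200k)\ge1$. The *exhausted* products at round $t$ are
$$E_t=\Big\{i:\sum_{s<t}w(S_s)\mathbb 1\{i\in S_s\}\ge\Lambda\Big\}.$$
Feedback in round $t$ has law $\nu_{\pi_t,H_t}$, where $H_t=O\setminus E_t$. The process stops after the first round $\tau$ with $\sum_{t\le\tau}w(S_t)\ge D$, or after round $T$. Put $S_t=\emptyset$ for $t>\tau$. The total weight is at most $2D$, so $|E_{\tau+1}|\le2kD/\Lambda=n/100$.

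Let $\mathcal G$ be the event that $|S_t\cap O|<d$ for every $t$ and $|E_{\tau+1}\cap O|<k/10$.

**Lemma 5 (The Optimal Set Stays Hidden).** *In a reference process, $\mathbb P(\mathcal G^c)\le n^{-9}$, and $\mathbb P(|S_t\cap O|\ge2)\le6k^4/n^2$ for every $t$.*

*Proof.* Let $K$ be a set determined by the platform's history, with $|K|\le z$ and $z\ge1$. We claim that for $1\le s\le r$,
$$\mathbb E\binom{|K\cap O|}s\le\frac{2\,(1.2z/b)^s}{s!}.\tag{4}$$

Fix a collection $J$ of $s$ cells, and let $O_J$ be the part of $O$ in them. Obtain $O'$ from $O$ by resampling these cells independently. Let $\mathbb P'$ be the joint law under which feedback is generated from $O'$, and let $\ell=d\mathbb P/d\mathbb P'$.

Each product in $O\triangle O'$ accumulates weight at most $\Lambda+1\le2\Lambda$ while unexhausted. The exponents in (3) therefore sum to at most $\kappa r^3\cdot2s\cdot2\Lambda=2s$ along every history. By (3), the $r$th power of the running likelihood ratio, divided by the exponential of the running sum of exponents, is a $\mathbb P'$-supermartingale. Hence $\mathbb E'\ell^r\le e^{2s}$.

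Under $\mathbb P'$, the history has its original marginal law and is independent of $O_J$. If $z_a$ is the number of elements of $K$ in cell $a$, then
$$y_J:=\mathbb P'(O_J\subseteq K)=\mathbb E\prod_{a\in J}\frac{z_a}b.$$
Hölder's inequality gives
$$\mathbb P(O_J\subseteq K)\le e^{2s/r}y_J^{1-1/r}\le(e^2n)^{s/r}(y_J+n^{-s})\le1.2^s(y_J+n^{-s}).$$
The middle step follows by treating $y_J\ge n^{-s}$ and $y_J<n^{-s}$ separately. Both $\sum_Jy_J$ and $\binom ksn^{-s}$ are at most $(z/b)^s/s!$, which proves (4).

Taking $s=r$ and applying Markov's inequality gives, for integers $m>r$,
$$\mathbb P(|K\cap O|\ge m)\le2\Big(\frac{1.2z}{b(m-r)}\Big)^r.$$
Apply this with $(K,z,m)=(S_t,k,2r)$ and with $(E_{\tau+1},n/100,\lceil k/10\rceil)$. Since $b\ge\max\{k,n/(2k)\}$ and $r\le k/20$, each bound is at most $2^{1-r}$. A union bound gives $\mathbb P(\mathcal G^c)\le(T+1)2^{1-r}\le n^{-9}$. The last claim is (4) with $K=S_t$ and $s=2$. ∎

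### A.2. Proof of Theorem 1(a)

**Reference Process.** Let $\nu_{\pi,H}$ be the law of the click position when products are acceptable independently, with probabilities
$$\mu_i=1/k\quad(i\in H),\qquad\mu_i=(1-\varepsilon)/k\quad(i\notin H).$$
The likelihood ratio between these two Bernoulli laws, in either direction, has the form $1+\xi$ with $\mathbb E\xi=0$, $|\xi|\le2\varepsilon\le1/r$, and $\mathbb E\xi^2\le4\varepsilon^2/k$. Thus
$$\mathbb E(1+\xi)^r\le\mathbb E(1+r\xi+r^2\xi^2)\le e^{4r^2\varepsilon^2/k}.$$
The click position is a function of the independent acceptability indicators. By data processing, (3) holds with $w\equiv1$ and $\kappa=\varepsilon^2/k$. So $D=n/(400\varepsilon^2r^3)$ and $\tau=\min\{T,\lceil D\rceil\}$.

**Actual Process.** The adversary uses the same rules for $H_t$ and $\tau$, and the same marginal probabilities $\mu_i$. Products outside $O$ are still acceptable independently. Independently of them, *at most one* product of $O$ is acceptable, namely $o$ with probability $\mu_o$.

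The two processes have the same feedback law when $|S_t\cap O|\le1$. Otherwise, a customer who reaches $o\in O$ clicks with probability $\mu'=\mu_o/(1-a)$, where $a$ is the total probability of the products of $O$ ranked above $o$. If $|S_t\cap O|<d$, then $a\le\delta$, and
$$\mathrm{KL}\big(\mathrm{Ber}(\mu_o)\,\|\,\mathrm{Ber}(\mu')\big)\le\frac{(\mu'-\mu_o)^2}{\mu'(1-\mu')}=\frac{\mu'a^2}{1-\mu'}\le\frac{4d^2}{k^3}.$$

When computing the probability of $\mathcal G^c$, we may let the actual process use the reference law in rounds with $|S_t\cap O|\ge d$, since $\mathcal G^c$ has then already occurred. By the chain rule and Lemma 5, the divergence of the reference law of $(O,\text{history})$ from this law is at most
$$2D\cdot\frac{6k^4}{n^2}\cdot\frac{4d^3}{k^3}\le\frac k{n\varepsilon^2}\le\frac1{k^3\varepsilon^2}\le10^{-6}\varepsilon.$$
Squared Hellinger distance is at most KL divergence. Therefore, in the actual process,
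$$\mathbb P(\mathcal G^c)\le2n^{-9}+2\cdot10^{-6}\varepsilon\le\varepsilon/100.$$

**Regret.** Let $\bar f_t$ be the mean of $f_t$ given $O$ and the past. On $\mathcal G$, every round $t\le\tau$ has $\bar f_t(O)=\sum_{o\in O}\mu_o\ge1-\varepsilon/10$ and
$$1-\bar f_t(S_t)\ge(1-\delta)\Big(1-\frac{1-\varepsilon}k\Big)^k\ge(1-\delta)\Big(1-\frac1k\Big)e^{\varepsilon-1}\ge\frac{1+\varepsilon-3\delta}e.$$
So $(1-1/e)\bar f_t(O)-\bar f_t(S_t)\ge\varepsilon/4$ on $\mathcal G$, and this quantity is always at least $-1$. Hence
$$\mathrm{Reg}_T\ge\frac{\varepsilon\tau}5\ge\frac15\min\Big\{\varepsilon T,\frac n{400\varepsilon r^3}\Big\}.$$
Take $\varepsilon$ to be the point of the interval in (2) closest to $\sqrt{n/T}$. ∎

### A.3. Proof of Theorem 1(b)

**The Functions.** For $H\subseteq O$ and $S\subseteq[n]$, write
$$u=\frac{|S|}k,\quad a=\frac{|S\cap O|}k,\quad y=u-a,\quad h=\frac{|S\cap H|}k,\quad v=u-h.$$
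Let $\Gamma(a)=e^{-a}$ for $a\le\delta$ and $\Gamma(a)=e^{-\delta}(1+\delta-a)$ for $\delta<a\le1$. Let $\psi(h)=h-h^2+(h-\delta)_+^2$. Define
$$f^0(S)=1-\Gamma(a)e^{-y},\qquad f^1_H(S)=1-(1-h)(1-v)_++\psi(h)+\min\{v,\tfrac1{20}\},$$
and put $g_H=f^0+\varepsilon f^1_H$.

Each of the two products above multiplies nonnegative, nonincreasing, convex functions of counts in disjoint sets. Subtracting such a product from one gives marginals that are nonnegative and nonincreasing in both counts. The remaining terms are concave nondecreasing functions of a count, since $\psi'(h)=1-2\min\{h,\delta\}$. Thus $g_H$ is monotone and submodular, with $g_H(\emptyset)=0$ and $g_H\le2$.

When $u\le1$ and $a\le\delta$, the function simplifies to
$$g_H(S)=G(u,h):=1-e^{-u}+\varepsilon\big[u+h(1-u)+\min\{u-h,\tfrac1{20}\}\big].\tag{5}$$
At $u=1$ this does not depend on $h$.

**Reference Process.** Let the feedback be $e^{\zeta}G(u,\min\{h,\delta\})/6$, where $\zeta\sim\mathcal N(0,1/(2r))$ is drawn afresh in each round. The empty set yields feedback zero for every $H$. For $u>0$ and $h\le\min\{u,\delta\}$, we have $G\ge u/2$ and two cases:

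- If $u-h>1/20$, then $\partial_hG=\varepsilon(1-u)$ and $u>1/20$.
- If $u-h<1/20$, then $\partial_hG=-\varepsilon u$ and $u\le1/10$.

In both cases, $|\partial_h\ln G|\le40\varepsilon(1-u)$. Replacing $H'$ by $H$ therefore shifts the logarithm of the feedback by some $\Delta$ with
$$|\Delta|\le40\varepsilon(1-u)\,|S\cap(H\triangle H')|/k.$$
For this Gaussian shift, the left side of (3) equals $\exp(r^2(r-1)\Delta^2)$. So (3) holds with $w(S)=1-u$ and $\kappa=3200r\varepsilon^2/k^2$. This gives $D=\Theta(nk/(r^4\varepsilon^2))$.

**Actual Process.** Until round $\tau$, the adversary uses $f_t=\xi_tg_{H_t}/6$, where $\xi_t=\min\{e^{\zeta_t},3\}$. This function takes values in $[0,1]$. Couple the two processes through the $\zeta_t$. By (5), they agree whenever $\mathcal G$ holds in the reference process and every $\zeta_t\le1$. So, in the actual process,
$$\mathbb P(\mathcal G^c)\le n^{-9}+Te^{-r}\le2n^{-9}.$$

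**Regret.** On $\mathcal G$, we have $|H_t|\ge0.9k$. Hence
$$f^0(O)\ge1-\delta,\qquad f^1_{H_t}(O)\ge1+(|H_t|/k-\delta)^2\ge1.77.$$
For the displayed set, (5) gives
$$f^0(S_t)\le1-1/e-w(S_t)/e,\qquad f^1_{H_t}(S_t)\le1.05.$$
Since $\delta\le\varepsilon/50$,
$$(1-1/e)g_{H_t}(O)-g_{H_t}(S_t)\ge\frac{w(S_t)}3+\frac\varepsilon{25}.$$

By the definition of $\tau$, the sum over $t\le\tau$ is at least $\min\{D/3,\varepsilon T/25\}$ on $\mathcal G$. It is always at least $-2T$. Finally, $\xi_t$ is independent of $O$ and the past, and has mean at least $1/2$. Hence
$$\mathrm{Reg}_T=\Omega\Big(\min\Big\{\varepsilon T,\frac{nk}{r^4\varepsilon^2}\Big\}\Big).$$
Take $\varepsilon$ to be the point of the interval in (2) closest to $(nk/T)^{1/3}$. ∎

### A.4. Proof of Theorem 2

Here we do not impose the restrictions on $T$ and $k$ made above.

**Either Feedback.** Fix three disjoint blocks of $k$ products. For $T'=\min\{T,F\}$ rounds, each user accepts one uniformly random product from their union. In world $a\in\{1,2,3\}$, the user is real exactly when that product lies in block $a$. Feedback has the same law in all three worlds. Summed over the worlds, the optimum is $T'$ and the algorithm earns at most $T'/3$. Some world therefore has regret at least $(1-1/e-1/3)T'/3\ge T'/11$.

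**Value Feedback.** Assume $F\ge1$, and put $d'=\lceil\log_2T\rceil+8$. If $k<10d'$, the preceding bound suffices. Otherwise let $\theta=d'/k\le1/10$ and $T'=\min\{T,\lceil F/(20\theta)\rceil\}$. Draw $O$ as in Section A.1.

In each of $T'$ rounds, the user is fake with probability $\theta$. A real customer accepts one uniformly random product of $O$. A fake user reports $1$ with probability $(1-\theta)(d'-|S_t\cap O|)_+/d'$, and $0$ otherwise. The adversary ends the game if its budget is spent, which happens before round $T'$ with probability at most $1/20$.

As long as $|S_t\cap O|\le d'$, the feedback is Bernoulli with mean $\theta(1-\theta)$, regardless of $O$. A set of at most $k$ products chosen independently of $O$ meets $O$ in at least $d'$ products with probability at most $(k/b)^{d'}/d'!\le1/(100T)$. By coupling, with probability at least $0.99$, every set displayed before the game ends has mean value at most $\theta$. Therefore
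$$\mathrm{Reg}_T\ge T'\big((1-1/e)\cdot0.9\cdot0.95-0.1-0.01\big)\ge T'/3.\qquad∎$$

## Appendix B. Proofs of Statements in Section 5

### B.1. Proof of Lemma 1

Let $\Phi=\sum_{I,i}e^{\eta X(I,i)}$, which is initially at most $nk^2$. Suppose product $i'$ is clicked at position $j$. Write $p=p_j(i')\ge\gamma/n$ and $Z=\sum_{i\in A_j}W_j(i)\le\Phi$. Since $(1-\gamma)W_j(i')\le pZ$,
$$\sum_{i\in A_j}W_j(i)\,x_t(j,i)\le0,\qquad\sum_{i\in A_j}W_j(i)\,x_t(j,i)^2\le\frac Zp+Z\le\frac{2\Phi}p.$$
We have $\eta x_t(j,i)\le1$, and $e^y\le1+y+y^2$ for $y\le1$. So the click multiplies $\Phi$ by at most $1+2\eta^2/p$. If $\Sigma$ is the sum of $1/p$ over all clicks, every final score satisfies
$$X(I,i)\le L/\eta+2\eta\Sigma.\tag{6}$$

The scores of the full interval bound $\Sigma$ in turn. By the update rule and (6),
$$(1-\gamma)\Sigma-nC\le\sum_iX([k],i)\le nL/\eta+2\gamma\Sigma.$$
Since $\gamma\le1/6$, this gives $\Sigma\le2nC+2nL/\eta$. Substituting in (6) yields
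$$X(I,i)\le nL/\gamma+4nL+4\gamma C\le B.$$
Finally, $c(j)=\int_0^{\max c}\mathbb 1\{c(j)>y\}\,dy$, and each set $\{j:c(j)>y\}$ is an interval. Integrating the bound on the scores proves the lemma. ∎

### B.2. Proof of Lemma 2

Condition also on the first $j-1$ products. For $i'\in A_j$, the probability that $i'$ is placed at position $j$ and clicked is $p_j(i')Q_jf_t(i'\mid\pi_t[j-1])$. Substituting this in the definition of $x_t(j,i)$ gives the equality. The inequality holds because $g_{t,j}\ge0$, and $f_t(i\mid\pi_t[j-1])=0$ when $i\notin A_j$. ∎

### B.3. Proof of Lemma 3

Monotonicity and submodularity give $\sum_{i\in O}f(i\mid S)\ge f(O)-f(S)$. So the $j$th bracket is at least
$$\frac{\rho f(O)}m-\Big[f(S_j)-\Big(1-\frac1m\Big)f(S_{j-1})\Big].$$
With the given weights, the first terms sum to $\rho\alpha_mf(O)$ and the bracketed terms telescope to $f(S_m)$. ∎

### B.4. Proof of Theorem 4

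For real $s\in(0,k]$, let $c_s(j)$ be the length of $(j-1,j]\cap((1-\beta)s,s]$ divided by $\beta s$. This function is unimodal, sums to one, and is supported on $j\le\lceil s\rceil$. Its maximum is at most $\min\{1,1/(\beta s)\}$. For each $j$,
$$\int_0^kc_s(j)\,ds\le\frac{-\ln(1-\beta)}\beta\le\frac1{1-\beta}.\tag{7}$$

Define $\Xi=\int_0^k\sum_t\sum_jc_s(j)\,x_t(j,\pi^\star(\lceil s\rceil))\,ds$. Since $C\le T$, we have $B\le6\sqrt{nLT}$, and Lemma 1 gives
$$\Xi\le\frac{6(1+\ln k)}\beta\sqrt{nLT}.$$

Now apply Lemma 2 with $\mathbb 1\{j\le m_t\}$ in place of $Q_j$. Keep only the positive terms with $s\le m_t$. By submodularity, they total at least
$$(1-\gamma)\sum_{i\in\pi^\star[m_t]}f_t(i\mid\pi_t[m_t])\ge(1-\gamma)\big(R_t(\pi^\star)-R_t(\pi_t)\big).$$
By (7), the negative terms total at most $R_t(\pi_t)/(1-\beta)$, and a fake round contributes at least $-1/(1-\beta)$. Thus
$$(1-\beta)\,\mathbb E\,\Xi\ge(1-\beta)(1-\gamma)\mathrm{OPT}-2\,\mathrm{ALG}-F.$$
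Combine the two bounds on $\Xi$ and use $\gamma\,\mathrm{OPT}\le\sqrt{nLT}$. ∎

## Appendix C. Proof of Lemma 4

Drop the index $t$. Let $S_j$ be the set formed by $j$ independent draws from $p$, and let $N_j(i)$ count the draws of $i$.

**First Moment.** By exchangeability of the draws,
$$\mathbb E[f(S_j)N_j(i)]=j\,p(i)\,\mathbb Ef(S_{j-1}\cup\{i\}).$$
Therefore $\mathbb E\hat x(i)$ equals a constant independent of $i$, plus
$$z(i)=\sum_j\omega_j\,\mathbb Ef(i\mid S_{j-1})\ge0.$$
Also, $\langle p,z\rangle=\sum_j\omega_j\mathbb E[f(S_j)-f(S_{j-1})]\le\varphi$. Lemma 3 with $\rho=1$ gives $\langle u-p,z\rangle\ge\alpha_kf(O)-\varphi$. Since $\bar p\le p/(1-\gamma)$, we have $\langle\bar p-p,z\rangle\le2\gamma\varphi$. This proves the first bound.

**Second Moment.** Use $\bar p\le2p$, $Y^2\le Y$, and $\omega_j\le1$. Exchangeability gives
$$\mathbb E\langle\bar p,\hat x^2\rangle\le\frac{2k}\gamma\sum_{j=1}^k\frac1j\,\mathbb E\sum_if(S_{j-1}\cup\{i\})\big(1+N_{j-1}(i)\big).$$
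The inner sum is at most $(n+j-1)f(S_{j-1})+\sum_if(\{i\})$. Its expectation is therefore at most $2n\varphi+\sum_if(\{i\})$. Multiplying by $\eta$ proves the second bound.

**Fake Rounds.** Use only $0\le Y\le1$. Then $0\le\m\mathbb E\hat x(i)\le\sum_j\omega_j\le k$ for every $i$. The second-moment calculation, with every value of $f$ replaced by $1$, has inner sum at most $2n$ and gives $4\gamma$. ∎
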